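\documentclass[12pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\newcommand{\argmax}{\operatornamewithlimits{argmax}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\WF}{\hat{\theta}_{\mathrm{WF}}}
\newcommand{\RA}{\hat{\theta}_{L,A}}
\newcommand{\AO}{\bar{\theta}_{L,A}}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defi}{Definition}

\title{Wallace-Freeman without smoothness: a necessary and sufficient
axiom for risk-averse estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A risk-averse estimator is a limit of Bayes estimators whose tolerance for
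error tends to zero. Brand identified this limit as the Wallace-Freeman
estimator for invariant loss functions that are three times differentiable
and have a nonzero Hessian. We remove both of these analytic assumptions.
For every problem-continuous loss that satisfies a weak, local form of the
data-processing inequality, we prove that risk-averse estimation yields
Wallace-Freeman on all regular problems if and only if one further axiom
holds: estimates made separately for two independent problems remain
asymptotically optimal when the problems are posed jointly.

No derivative, convexity or local expansion of the loss is assumed, so the
quadratic nature of Fisher information is derived from the axioms.
The theorem covers continuous and discrete observations together, and needs
only one continuous derivative of the likelihood and a continuous prior.
\end{abstract}

\section{Introduction}

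In Bayesian point estimation one must select a single value of a parameter
$\theta\in\Theta\subseteq\R^M$ from its posterior density $f(\theta|x)$.
For situations in which every material error is unacceptable, Brand
\cite{Brand} proposed \emph{risk-averse estimation}. A loss function $L$
says which parameter values are close to one another. The estimate maximises
a smoothed posterior probability of being close to the truth, and the
tolerance is then sent to zero.

The main theorem of \cite{Brand} states that, if $L$ satisfies certain
invariance axioms, the outcome is contained in the Wallace-Freeman (WF)
estimate \cite{WF},
\[
\WF(x)=\argmax_{\theta\in\Theta}\frac{f(\theta|x)}{\sqrt{\det I_\theta}},
\]
where $I_\theta$ is the Fisher information. Besides the axioms, that theorem
asks $L$ to depend continuously on the problem, to be \emph{smooth} (three
times differentiable) and to be \emph{sensitive} (to have a nonzero Hessian
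somewhere).

The last two conditions do much of the work. Total variation distance
satisfies all of Brand's invariance axioms, but it gives a different estimate
from WF even for a single coin toss. Smoothness and sensitivity exclude it by
stipulating that the loss is locally quadratic. Invariance then identifies
the quadratic form: Lemma~4 of \cite{Brand} and Taylor's theorem give
\begin{equation}\label{Eq:quadratic}
L(\theta+v,\theta)=\tfrac{\gamma}{2}\,v^TI_\theta v+o(|v|^2),\qquad\gamma>0.
\end{equation}
This leaves open whether a principle of inference, with no assumption on the
local form of the loss, can single out WF.

We show that one can. We consider all problem-continuous losses that are
\emph{locally monotone}. These include every problem-continuous loss that
satisfies the data-processing inequality, however irregular, and every one
that satisfies \eqref{Eq:quadratic}. Theorem~\ref{T:main} states that such a
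loss yields WF on all regular problems \emph{if and only if} its estimates are
not invalidated by posing an unrelated problem at the same time.

The situation of \cite[Theorems 2 and 3]{Brand} is the special case
\eqref{Eq:quadratic}, in which both of our axioms hold automatically. In
general, we do not even assume that the small sublevel sets of $L$ have a
limiting shape, or that they shrink at comparable rates in different problems.
We also lower the differentiability required of the likelihood from three
derivatives to one, and that of the prior from three to none.

Jermyn \cite{Jermyn} had earlier obtained WF, without coding arguments, as the
posterior mode relative to the Riemannian volume of the Fisher metric; see also
\cite{DM}. That metric is characterised by Chentsov's theorem \cite{Chentsov}
and its extensions \cite{AJLS,BBM,Dowty}. All these characterisations start
from a quadratic form, which is the assumption we remove. Klebanov, Lambley and
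Sullivan \cite{KLS} study axioms for modes defined by small balls in a given
metric, whereas our question concerns the choice of the balls.

Our proof borrows an idea from Pomatto, Strack and Tamuz \cite{PST}. They
showed that suitable independent noise turns an inequality between variances
into second-order stochastic dominance, and cancelled the noise to characterise
additive monotone functionals. Noise with a small logarithmic derivative is
used similarly in \cite{MPST}. Our Lemma~\ref{L:catalysis} adapts this idea to
pairs of hypotheses. Two further difficulties arise here. The loss is not
additive, so only volumes can be cancelled. Also, the noise comes from a second
estimation problem, so its size varies, down to zero, over the region whose
volume is being measured.

\section{Background}

\subsection{Regular problems}

A \emph{model} $E$ of dimension $M$ is a family of distributions $P_\theta$ on
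a Borel subset $X$ of a Euclidean space, indexed by an open set
$U\subseteq\R^M$, with the following properties.
\begin{enumerate}
\item The $P_\theta$ have densities $p_\theta>0$ with respect to a
$\sigma$-finite measure $\mu$, and $\theta\mapsto p_\theta(x)$ is continuously
differentiable for each $x$.
\item With $s_\theta=\nabla_\theta\log p_\theta$ denoting the score, the matrix
$I_\theta=\int s_\theta s_\theta^Tp_\theta\dd\mu$ is finite, positive definite
and continuous in $\theta$.
\end{enumerate}
Finiteness and continuity of $I_\theta$ are implicit in \cite{Brand}, where
$I_\theta$ is identified with a multiple of a continuous Hessian. Since $\mu$
is arbitrary, observations may be continuous, discrete or mixed.

A \emph{regular problem} consists of a model, a nonempty compact set
$\Theta\subset U$ that is the closure of its interior and on which
$\theta\mapsto P_\theta$ is injective, and a continuous positive prior density
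on $\Theta$. The \emph{product} of two models has likelihoods
$P_\theta\otimes P'_{\theta'}$. The product of two problems has the product
model and the product prior.

We write
\[
E(\theta,v)=(P_{\theta+v},P_\theta)
\]
for the pair of hypotheses with \emph{base point} $\theta$ and
\emph{displacement} $v$.

The map $\theta\mapsto s_\theta\sqrt{p_\theta}$ is pointwise continuous and has
a continuous $L^2(\mu)$ norm, so it is continuous into $L^2(\mu)$. Integration
along segments gives the standard expansions (cf.\ \cite[Lemma 7.6]{vdV})
\begin{align}
\sqrt{p_{\theta+v}}-\sqrt{p_\theta}
 &=\tfrac12(v\cdot s_\theta)\sqrt{p_\theta}+o(|v|)&&\text{in }L^2(\mu),
 \label{Eq:L2}\\
p_{\theta+v}-p_\theta
 &=(v\cdot s_\theta)p_\theta+o(|v|)&&\text{in }L^1(\mu),\label{Eq:L1}
\end{align}
uniformly for $\theta$ in compact sets. In particular, $P_\theta(Y)$ is
continuously differentiable for each measurable $Y$, with gradient
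$\int_Ys_\theta p_\theta\dd\mu$. Also, for $\theta$ in a compact set and $v$
small, the total variation distance $\TV(E(\theta,v))$ lies between two
positive multiples of $|v|$. Hence $\theta\mapsto P_\theta$ is injective on all
sufficiently small balls about any point.

\subsection{Risk-averse estimation}

A \emph{loss function} assigns a number $L(P,Q)\in[0,\infty)$ to each pair of
mutually absolutely continuous distributions on a Euclidean space, and vanishes
exactly when $P=Q$. The cost of choosing $\theta$ when $\theta'$ is true is
$L(P_{\theta'},P_\theta)$. By \cite[Lemma 1]{Brand}, this likelihood-based form
expresses Brand's axioms of invariance to the representation of parameter space
(IRP) and to irrelevant alternatives (IIA). We allow a different function $L$
for each parameter dimension.

The loss is \emph{problem-continuous} if it is jointly continuous in total
variation. For probability densities, convergence in total variation is
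equivalent to the convergence in measure used in \cite{Brand}, by Scheff\'e's
lemma.

An \emph{attenuation function} is a continuous, non-increasing, compactly
supported function $A:[0,\infty)\to[0,\infty)$ with $A(0)>0$. For
$k\in\mathbb{N}$ put $g_k(P,Q)=A(kL(P,Q))$. Given a regular problem and an
observation $x$, the expected gain is
\[
V_k(\theta)=\int_\Theta g_k(P_{\theta'},P_\theta)f(\theta'|x)\dd\theta'.
\]

\begin{defi}
The \emph{risk-averse estimate} $\RA(x)$ is the set of limits of sequences
$\theta_j\in\argmax_\Theta V_{k_j}$ with $k_j\to\infty$. The set $\AO(x)$ of
\emph{asymptotically optimal estimates} consists of the limits of sequences
$\theta_j\in\Theta$ for which
$V_{k_j}(\theta_j)\ge(1-o(1))\max_\Theta V_{k_j}$ with $k_j\to\infty$.
\end{defi}

The first notion is Brand's. The second disregards the breaking of ties by
lower-order terms, in the manner of the generalised modes of \cite{CHKP}.

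If $L$ is problem-continuous, then
$(\theta',\theta)\mapsto L(P_{\theta'},P_\theta)$ is continuous on the compact
set $\Theta^2$ and vanishes only on the diagonal. So there are $r_k\to0$ such
that
\begin{equation}\label{Eq:local}
g_k(P_{\theta'},P_\theta)=0\quad\text{for all }\theta,\theta'\in\Theta
\text{ with }|\theta'-\theta|>r_k.
\end{equation}
Moreover, $V_k$ is continuous and positive, and
$\emptyset\ne\RA(x)\subseteq\AO(x)$.

\subsection{Comparing pairs of hypotheses}

Write $(P,Q)\preceq(P',Q')$ if some Markov kernel maps $P'$ to $P$ and $Q'$ to
$Q$. Two pairs are \emph{equivalent} if this holds in both directions. The
relation $\preceq$ is transitive and is preserved by the product
$(P,Q)\otimes(P'',Q'')=(P\otimes P'',Q\otimes Q'')$.

For distributions with densities $p$ and $q$, let
\[
D^+_a(P,Q)=\int(p-aq)_+\dd\mu,\qquad D^-_a(P,Q)=D^+_a(Q,P).
\]
Blackwell's theorem for dichotomies \cite{Blackwell} states that
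$(P,Q)\preceq(P',Q')$ if and only if $D_a^+(P,Q)\le D_a^+(P',Q')$ for all
$a>0$. Since $D^+_a=1-a+aD^-_{1/a}$, one may instead compare both $D_a^+$ and
$D_a^-$ for all $a\ge1$. In that range,
\begin{equation}\label{Eq:Dbounds}
\TV-(a-1)\le D_a^\pm\le\TV.
\end{equation}

\section{The axioms}

The first axiom concerns the loss. Processing the data cannot make two
hypotheses easier to tell apart, so it should not make them more different
according to $L$. We require this only for nearby hypotheses, and only up to an
arbitrarily small relative change in the displacement. The second axiom
concerns the estimator.

\begin{description}[style=unboxed]
\item[Axiom 1: Local Monotonicity in Information (LMI)]\ \newline
For any models $E,E'$ of equal dimension, compact sets $K\subset U$ and
$K'\subset U'$, and $\epsilon\in(0,1)$, there are $\lambda\in[1-\epsilon,1]$
and $\eta>0$ such that
\[
E(\theta,v)\preceq E'(\theta',v')\quad\Longrightarrow\quad
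L(E(\theta,\lambda v))\le L(E'(\theta',v'))
\]
whenever $\theta\in K$, $\theta'\in K'$ and $|v|,|v'|\le\eta$.

\item[Axiom 2: Invariance to Unrelated Problems (IUP)]\ \newline
If $\theta\in\RA(x)$ in one regular problem and $\theta'\in\RA(x')$ in another,
then $(\theta,\theta')\in\AO(x,x')$ in their product.
\end{description}

The data-processing inequality implies LMI, with $\lambda=1$. The expansion
\eqref{Eq:quadratic}, with a common $\gamma$ for all models of a given
dimension, implies both axioms (Section~\ref{S:feasibility}). We do not assume
Brand's two axioms on the observation space, invariance to representation (IRO)
and to superfluous information (ISI). The asymptotic form of them contained in
LMI suffices.

In IUP the two problems have independent parameters and independent data. The
axiom says that a scientist who has studied them separately need not revise
either conclusion upon reporting them together. It imposes no formula relating
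the loss in the product to the losses in its factors.

\section{Continuous parameters}

\subsection{The main theorem}

\begin{thm}\label{T:main}
Let $L$ be a problem-continuous loss function satisfying LMI, and let $A$ be an
attenuation function. The following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item The risk-averse estimator over $L$ and $A$ satisfies IUP.
\item $\RA(x)\subseteq\WF(x)$ for every regular problem and every $x$.
\item $\AO(x)=\WF(x)$ for every regular problem and every $x$.
\end{enumerate}
In particular, under IUP we have $\RA(x)=\WF(x)$ whenever $\WF(x)$ is a single
point.
\end{thm}

The substance is that (a) implies (c). We first use IUP to show that the
volumes of small neighbourhoods have limiting ratios, which multiply over
products (Lemma~\ref{L:limit}). We then show that, between models with the same
tails, more Fisher information means less volume (Lemma~\ref{L:swap}). Finally,
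a category argument removes the dependence on the tails. Throughout this
subsection $L$ and $A$ are as in the theorem.

A \emph{patch} is a pair $\cE=(E,\Theta)$, where $E$ is a model and
$\Theta\subset U$ is a compact convex set with nonempty interior on which
$\theta\mapsto P_\theta$ is injective. It is \emph{light} if the score is
bounded on $\Theta\times X$. Products of patches are patches. Define
\[
m_k(\cE)=\max_{\theta\in\Theta}\int_\Theta g_k(P_{\theta'},P_\theta)\dd\theta'>0.
\]
This quantity increases with $\Theta$. We write $B(\theta,r)$ for a closed
ball.

The first lemma reduces the theorem to the asymptotics of $m_k$. It does not
use LMI.

\begin{lemma}\label{L:localise}
Consider a regular problem with model $E$. Suppose that there are numbers
$c_k>0$ and a continuous function $W>0$ such that, for every $\theta\in\Theta$,
\[
\lim_{r\to0}\liminf_{k\to\infty}\frac{m_k(E,B(\theta,r))}{c_k}
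=\lim_{r\to0}\limsup_{k\to\infty}\frac{m_k(E,B(\theta,r))}{c_k}=W(\theta).
\]
Then $\AO(x)=\argmax_{\theta\in\Theta}f(\theta|x)W(\theta)$.
\end{lemma}

\begin{proof}
Put $Z(\theta)=f(\theta|x)W(\theta)$. Let $\theta_j\to\theta$ in $\Theta$, let
$k_j\to\infty$, and let $B=B(\theta,r)$ be small. By \eqref{Eq:local}, for
large $j$,
\[
V_{k_j}(\theta_j)\le m_{k_j}(E,B)\max_{B\cap\Theta}f(\cdot|x).
\]
Letting $r\to0$ gives
\begin{equation}\label{Eq:upper}
\limsup_j V_{k_j}(\theta_j)/c_{k_j}\le Z(\theta).
\end{equation}
If $B\subseteq\Theta$, we also have
\begin{equation}\label{Eq:lower}
\max_BV_k\ge m_k(E,B)\min_Bf(\cdot|x).
\end{equation}
The set $\Theta$ is compact, its interior is dense in it, and $Z$ is
continuous. The two bounds therefore give
$\max_\Theta V_k/c_k\to\max_\Theta Z$.

By \eqref{Eq:upper}, every point of $\AO(x)$ now maximises $Z$. Conversely,
approximate a maximiser of $Z$ by interior points, and apply \eqref{Eq:lower}
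on sufficiently small balls about them with sufficiently large $k_j$. This
yields points $\theta_j$ that converge to the maximiser and satisfy
$V_{k_j}(\theta_j)/c_{k_j}\to\max Z$.
\end{proof}

All our uses of LMI pass through the next lemma.

\begin{lemma}\label{L:compare}
Let $\cE=(E,\Theta)$ and $\cE'=(E',\Theta')$ be patches of dimension $d$, let
$T$ be an invertible $d\times d$ matrix, let $\Omega\subseteq\R^d$ be
measurable and let $\eta>0$. Suppose that for each $\theta'\in\Theta'$ there is
a $\theta\in\Theta$ such that
\[
\theta+Tv\in\Theta\quad\text{and}\quad E(\theta,Tv)\preceq E'(\theta',v)
\]
for all $v\in\Omega\cap(\Theta'-\theta')$ with $|v|\le\eta$. Then, as
$k\to\infty$,
\[
\sup_{\theta'\in\Theta'}\int_{\Omega\cap(\Theta'-\theta')}g_k(E'(\theta',v))\dd v
\le(1+o(1))\frac{m_k(\cE)}{|\det T|}.
\]
When $\Omega=\R^d$, the left side is $m_k(\cE')$.
\end{lemma}

\begin{proof}
Fix $\epsilon$, and take $\lambda$ from LMI for the compact sets
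$\Theta,\Theta'$. By \eqref{Eq:local}, only $|v|\le r_k$ contributes to the
integral. For large $k$, uniformly in $\theta'$, these $v$ satisfy
$g_k(E'(\theta',v))\le g_k(E(\theta,\lambda Tv))$. By convexity,
$\theta+\lambda Tv\in\Theta$. Substituting $w=\lambda Tv$ bounds the integral by
$(1-\epsilon)^{-d}m_k(\cE)/|\det T|$.
\end{proof}

We record two consequences, each obtained by applying the lemma in both
directions. Call two patches \emph{equivalent} if their parameter sets agree up
to a translation and a permutation of coordinates, and corresponding pairs of
hypotheses are equivalent. For equivalent patches,
\begin{equation}\label{Eq:equiv}
m_k(\cE')/m_k(\cE)\to1.
\end{equation}
Call a model on $\R^d$ \emph{homogeneous} if $E(\theta,v)$ is always equivalent
to $E(0,v)$, and let $E\circ T$ be the model $\theta\mapsto P_{T\theta}$. For a
homogeneous $E$ and any patches $(E\circ T,\Theta')$ and $(E,\Theta)$, taking a
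fixed interior base point in the lemma gives
\begin{equation}\label{Eq:homog}
m_k(E\circ T,\Theta')/m_k(E,\Theta)\to1/|\det T|.
\end{equation}

As a reference we use the model $R$ with densities
\[
\frac1{2\pi}\left(1+\tfrac12\cos(x-\beta\theta)\right),
\qquad x\in[0,2\pi),\quad\theta\in\R,
\]
where $\beta>0$ is chosen to make the Fisher information equal to $1$. Fix a
patch $\cR=(R,[-r_0,r_0])$. Each power $R^d$ is homogeneous, has a bounded
score, and has the identity as its Fisher matrix.

\begin{lemma}\label{L:crude}
Let $\cE=(E,\Theta)$ be a light patch and $\cE'=(E',\Theta')$ any patch. There
are $c,\eta>0$ such that $E(\theta,w)\preceq E'(\theta',v)$ whenever
$\theta,\theta+w\in\Theta$, $\theta'\in\Theta'$, $|v|\le\eta$ and
$|w|\le c|v|$. If the two patches have equal dimension, then
$\limsup_k m_k(\cE')/m_k(\cE)<\infty$.
\end{lemma}

\begin{proof}
Let $b$ bound the score of $\cE$. Then $D_a^\pm(E(\theta,w))$ vanishes for
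$a\ge e^{b|w|}$, and is at most $e^{b|w|}-1$ for $1\le a\le e^{b|w|}$. In the
latter range, \eqref{Eq:Dbounds} gives
\[
D_a^\pm(E'(\theta',v))\ge c_1|v|-(e^{b|w|}-1)
\]
for a constant $c_1>0$ and small $v$. It suffices to have
$2(e^{b|w|}-1)\le c_1|v|$, which holds for small $c$ and $\eta$. The last
assertion is Lemma~\ref{L:compare} with $T=c\,\mathrm{Id}$ and $\theta$ a fixed
interior point.
\end{proof}

We now make two patches compete within one problem. Let $\cE=(E,\Theta)$ and
$\cE'=(E',\Theta')$ have equal dimension, and let $a>0$. After shrinking and
translating their domains, we may assume that $U$ and $U'$ are disjoint. Define
a model on $U\cup U'$ whose observation has three independent components. For
$\theta\in U$ their laws are $P_\theta$, a fixed member of $E'$, and
Bernoulli$(1/3)$. For $\theta\in U'$ they are a fixed member of $E$,
$P'_\theta$, and Bernoulli$(2/3)$.

The parametrisation is injective on $\Theta\cup\Theta'$. Its two parts are
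equivalent to $\cE$ and $\cE'$, and have the same Fisher matrices as they do.
Fix an observation $x$, and choose the prior so that the posterior is
proportional to $a$ on $\Theta$ and to $1$ on $\Theta'$. Call this regular
problem $\cU_a$.

Put $\rho_k=m_k(\cE)/m_k(\cE')$. By \eqref{Eq:local} and \eqref{Eq:equiv},
\[
\frac{\max_\Theta V_k}{\max_{\Theta'}V_k}=(1+o(1))a\rho_k.
\]
Compactness then gives, in $\cU_a$,
\begin{equation}\label{Eq:compete}
\begin{aligned}
\limsup_k a\rho_k>1&\quad\Longrightarrow\quad\RA(x)\cap\Theta\ne\emptyset,\\
\liminf_k a\rho_k<1&\quad\Longrightarrow\quad\RA(x)\cap\Theta'\ne\emptyset.
\end{aligned}
\end{equation}

\begin{lemma}\label{L:limit}
Assume IUP. For any patches of equal dimension, the limit
$\rho(\cE,\cE')=\lim_k m_k(\cE)/m_k(\cE')$ exists in $[0,\infty]$. For a patch
of dimension $d$, put
\[
\Phi(\cE)=\rho(\cE,\cR^d).
\]
Then $\Phi$ is finite on all patches and positive on light patches, and
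\[
\Phi(\cE\times\cG)=\Phi(\cE)\Phi(\cG)
\]
for all patches $\cE$ and $\cG$.
\end{lemma}

\begin{proof}
If $\rho_k$ has no limit, choose $0<a<a'$ with
\[
\liminf\rho_k<1/a'<1/a<\limsup\rho_k.
\]
By \eqref{Eq:compete}, $\cU_a$ has a risk-averse estimate in $\Theta$, and
$\cU_{a'}$ has one in $\Theta'$. By IUP, $\cU_a\times\cU_{a'}$ has an
asymptotically optimal estimate in $\Theta\times\Theta'$. However, the parts
$\Theta\times\Theta'$ and $\Theta'\times\Theta$ of this product are equivalent
patches, with posterior densities proportional to $a$ and $a'$, respectively.
The ratio of the maximal gains on them tends to $a/a'<1$, a contradiction.
So the limit exists. Finiteness and positivity of $\Phi$ follow from
Lemma~\ref{L:crude}.

Now let $\cG=(G,\Theta'')$, and make it a problem with a uniform posterior at
some observation. If $a\rho(\cE,\cE')>1$, then \eqref{Eq:compete} and IUP show
that its product with $\cU_a$ has an asymptotically optimal estimate in
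$\Theta\times\Theta''$. This forces
$a\rho(\cE\times\cG,\cE'\times\cG)\ge1$. Hence
\[
\rho(\cE\times\cG,\cE'\times\cG)\ge\rho(\cE,\cE'),
\]
and exchanging $\cE$ and $\cE'$ gives equality. If $\cE$ and $\cG$ have
dimensions $d$ and $e$, this and \eqref{Eq:equiv} give
\[
\frac{m_k(\cE\times\cG)}{m_k(\cR^{d+e})}
=\frac{m_k(\cE\times\cG)}{m_k(\cR^d\times\cG)}\cdot
 \frac{m_k(\cR^d\times\cG)}{m_k(\cR^d\times\cR^e)}
\to\Phi(\cE)\Phi(\cG).\qedhere
\]
\end{proof}

Two patches $(E,B)$ and $(E',B)$ \emph{share their tails} if each observation
space can be divided into a \emph{bulk} and a \emph{tail}, so that
\begin{enumerate}
\item the two tails are copies of the same measure space, on which
$p_\theta=p'_\theta$ for all $\theta\in B$, and
\item on the bulks, both scores are bounded uniformly in $\theta\in B$.
\end{enumerate}
Two light patches on the same $B$ share their tails, which may be taken empty.
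Inequalities between symmetric matrices refer to the positive definite order.

The next lemma is where Fisher information enters. A pair of hypotheses with
more information need not dominate one with less, but it does so in the
presence of suitable independent noise.

\begin{lemma}\label{L:catalysis}
Suppose that $(E,B)$ and $(E',B)$ share their tails and that
$I_\theta<I'_\theta$ on $B$. There are $\kappa,\eta>0$ with the following
property. Let $\theta,\theta+v\in B$ with $0<|v|\le\eta$. Let $C=(P,Q)$ be a
pair for which $\log(\mathrm{d}P/\mathrm{d}Q)$ has, under $Q$, a positive
density $h$ on $\R$ such that $\log h$ is $(\kappa/|v|)$-Lipschitz. Then
\[
E(\theta,v)\otimes C\preceq E'(\theta,v)\otimes C.
\]
\end{lemma}

\begin{proof}
Fix $a>0$, and for $t>0$ define
\[
\psi(t)=\int(te^y-a)_+h(y)\dd y,\qquad
\psi_0(t)=\psi(t)-\psi(1)-\psi'(1)(t-1).
\]
Differentiation gives $\psi''(t)=at^{-2}h(\log a-\log t)>0$. The likelihood
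ratio $\ell=p_{\theta+v}/p_\theta$ has mean $1$ under $P_\theta$, so
\[
D_a^+(E(\theta,v)\otimes C)=\psi(1)+\int\psi_0(\ell)p_\theta\dd\mu.
\]
The same formula holds for $E'$, and the two tails contribute equally.

Let $b$ bound the scores on both bulks. There $|\log\ell|\le b|v|$. For $t$
between $1$ and $\ell$, we therefore have
\[
\left|\log\frac{\psi''(t)}{\psi''(1)}\right|\le2b|v|+b\kappa.
\]
Also, $(\ell-1)^2$ and $4(\sqrt\ell-1)^2$ agree to within a factor $e^{b|v|}$.
Taylor's theorem and \eqref{Eq:L2} give
\[
\int_{\mathrm{bulk}}\psi_0(\ell)p_\theta\dd\mu
=\tfrac12\psi''(1)\,e^{\zeta}\left(v^TJ_\theta v+o(|v|^2)\right),
\qquad|\zeta|\le b(\kappa+3|v|),
\]
where $J_\theta=\int_{\mathrm{bulk}}s_\theta s_\theta^Tp_\theta\dd\mu$. The term
$o(|v|^2)$ is uniform in $\theta$ and does not depend on $a$ or $C$. The
corresponding formula for $E'$ involves a matrix $J'_\theta$.

Both matrices are bounded on $B$, and $J'_\theta-J_\theta=I'_\theta-I_\theta$ is
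uniformly positive definite there. For sufficiently small $\kappa$ and $\eta$,
chosen independently of $a$ and $C$, the bulk of $E'$ thus contributes at least
as much as that of $E$. Blackwell's theorem completes the proof.
\end{proof}

The noise will come from a fixed one-dimensional model $F$. Its observation is
$(\tau,z)$, where
\[
\Pr(\tau>t)=t^{-2}\quad(t\ge1),\qquad z\mid\tau\sim N(\theta\sqrt\tau,1).
\]
This model is homogeneous. Its score $\sqrt\tau(z-\theta\sqrt\tau)$ is symmetric
and unbounded, and its Fisher information is $\mathbb{E}\tau=2$. Put
$\cF=(F,[-1,1])$.

\begin{lemma}\label{L:noise}
There is an absolute constant $C_0$ with the following property. For $m\ge1$
and $\phi,u\in\R^m$ with $0<|u|\le1/3$, the log likelihood ratio of the pair
$F^m(\phi,u)$ has, under the second member of the pair, a positive density $h$
such that $\log h$ is $(C_0m^{1/4}/|u|)$-Lipschitz.
\end{lemma}

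\begin{proof}
Put $\alpha_j=u_j^2/|u|^2$ and $S=\sum_j\alpha_j\tau_j\ge1$. Given the $\tau_j$,
the log likelihood ratio is normal with variance $|u|^2S$ and mean $-|u|^2S/2$.
Thus $h(y)$ is proportional to $e^{-y/2}\Gamma(y/|u|)$, where
\[
\Gamma(\xi)=\mathbb{E}\left[S^{-1/2}
\exp\left(-\frac{\xi^2}{2S}-\frac{|u|^2S}{8}\right)\right].
\]
It suffices to bound $|\Gamma'|/\Gamma$ by a constant times $m^{1/4}$, and by
symmetry we may take $\xi\ge0$. Differentiation multiplies the integrand by
$-\xi/S$, so the bound is immediate for $\xi\le m^{1/4}$.

Let $\xi>m^{1/4}$. Separating the events $S\ge\xi$ and $S<\xi$ gives
\[
|\Gamma'(\xi)|\le\Gamma(\xi)+\xi e^{-\xi/2}.
\]
We may assume that $\alpha_1$ is the largest weight, so
$\alpha_1\ge1/m\ge\xi^{-4}$. Then
\[
\Pr(4\xi\le\alpha_1\tau_1\le5\xi)=\frac{9\alpha_1^2}{400\xi^2}
\ge\frac9{400}\xi^{-10}.
\]
Independently, $\sum_{j>1}\alpha_j\tau_j\le4\xi$ with probability at least
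$1/2$, by Markov's inequality. When both events occur, $4\xi\le S\le9\xi$, and
the integrand defining $\Gamma$ is at least $(9\xi)^{-1/2}e^{-\xi/4}$. Hence
\[
\frac{|\Gamma'(\xi)|}{\Gamma(\xi)}\le1+\frac{800}{3}\xi^{23/2}e^{-\xi/4},
\]
which is bounded by an absolute constant.
\end{proof}

To cancel the noise we will need $\Phi(\cF)>0$. This does not follow from
Lemma~\ref{L:crude}, because $\cF$ is not light. We prove it with a family of
models that lies between the light ones and those with a prescribed tail.

\begin{lemma}\label{L:surgery}
Let $(E,B)$ be a patch and $(G,B)$ a light patch, with Fisher matrix
$I^G_\theta$. For every $\epsilon>0$ there are a nonempty compact metric space
$\Sigma$, dense subsets $\Sigma_0,\Sigma_1\subset\Sigma$, and patches
$\cE^\sigma=(E^\sigma,B)$ for $\sigma\in\Sigma$, such that
\begin{enumerate}[label=(\roman*)]
\item their Fisher matrices satisfy $\|I^\sigma_\theta-I^G_\theta\|<\epsilon$
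for all $\sigma\in\Sigma$ and $\theta\in B$;
\item $\cE^\sigma$ is light for $\sigma\in\Sigma_0$;
\item $\cE^\sigma$ shares its tail with $(E,B)$ for $\sigma\in\Sigma_1$;
\item $\sigma\mapsto m_k(\cE^\sigma)$ is continuous for each $k$.
\end{enumerate}
\end{lemma}

\begin{proof}
For the model $E$, put $b(x)=\max_{\theta\in B}|s_\theta(x)|<\infty$. By Dini's
theorem,
\begin{equation}\label{Eq:Dini}
\max_{\theta\in B}\int_{\{b\ge K\}}(1+|s_\theta|^2)p_\theta\dd\mu\to0
\qquad(K\to\infty).
\end{equation}
For a large integer $K$, let $\Sigma$ be the set of all subsets of
$\{K,K+1,\ldots\}$, with the product topology. Let $\Sigma_0$ consist of the
finite subsets and $\Sigma_1$ of the cofinite ones. Put
\[
X_\sigma=\{x:\lfloor b(x)\rfloor\in\sigma\},\qquad
\pi^\sigma_\theta=1-P_\theta(X_\sigma)>0.
\]
Place the observation spaces $X$ of $E$ and $Y$ of $G$ disjointly in one
Euclidean space. In the model $E^\sigma$, draw $x$ from $P_\theta$ and report it
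if $x\in X_\sigma$. Otherwise, report an independent draw from $G$ at $\theta$.

If $q_\theta$ is the density of $G$, then $E^\sigma$ has density $p_\theta$ on
$X_\sigma$ and $\pi^\sigma_\theta q_\theta$ on $Y$. Its Fisher matrix is
\[
I^\sigma_\theta=\int_{X_\sigma}s_\theta s_\theta^Tp_\theta\dd\mu
+\frac{\nabla\pi^\sigma_\theta(\nabla\pi^\sigma_\theta)^T}{\pi^\sigma_\theta}
+\pi^\sigma_\theta I^G_\theta,
\]
which is continuous and positive definite. The conditional law on $Y$
determines $\theta\in B$. So $\cE^\sigma$ is a patch, and \eqref{Eq:Dini} gives
(i) for large $K$.

The score on $Y$ is bounded, which gives (ii). If $\sigma$ contains all
integers from $K'$ onwards, then $\{b\ge K'\}$ is a common tail, which gives
(iii).

Finally, if $\sigma$ and $\sigma'$ agree below $K'$, the corresponding laws at
$\theta$ are within $P_\theta(b\ge K')$ of each other in total variation. By
\eqref{Eq:Dini}, the law is jointly continuous in $(\sigma,\theta)$.
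Problem-continuity then makes the integrand defining $m_k(\cE^\sigma)$
continuous on the compact space $\Sigma\times B\times B$. This gives (iv).
\end{proof}

We will use Baire's theorem in the following form: a pointwise limit of
continuous maps from a nonempty compact metric space to $[0,\infty]$ has a
point of continuity \cite[Section 24]{Kechris}.

\begin{lemma}\label{L:positive}
Under IUP, $\Phi(\cF)>0$.
\end{lemma}

\begin{proof}
Let $B=[-r_0,r_0]$. By \eqref{Eq:homog}, $\Phi(F,B)=\Phi(\cF)$. Apply
Lemma~\ref{L:surgery} to $(F,B)$ and $\cR$, obtaining patches
$\cF^\sigma=(F^\sigma,B)$. We claim that for each $\sigma\in\Sigma_1$ there is
a $c\in(0,1)$ such that
\begin{equation}\label{Eq:taildom}
F(0,cv)\preceq F^\sigma(\theta,v)
\end{equation}
whenever $\theta,\theta+v\in B$ and $v$ is sufficiently small.

Let $b$ bound the scores on the two bulks. For $a\ge e^{b|v|}$, only the common
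tail contributes to $D_a^\pm$, so
\[
D_a^\pm(F^\sigma(\theta,v))=D_a^\pm(F(0,v))\ge D_a^\pm(F(0,cv)).
\]
The inequality holds because replacing $z$ by $cz+\sqrt{1-c^2}\,\xi$, with
$\xi$ an independent standard normal variable, maps $F(0,v)$ to $F(0,cv)$.

For $1\le a\le e^{b|v|}$, monotonicity in $a$ and \eqref{Eq:L1} give
\[
D_a^\pm(F^\sigma(\theta,v))\ge D^\pm_{e^{b|v|}}(F(0,v))
=|v|\,\mathbb{E}(s_0-b)_++o(|v|),
\]
where $s_0$ is the score of $F$ at $0$. The expectation is positive. Since
$D_a^\pm(F(0,cv))\le\TV(F(0,cv))=O(c|v|)$, a small $c$ gives
\eqref{Eq:taildom}.

Suppose that $\Phi(\cF)=0$. By \eqref{Eq:taildom} and Lemma~\ref{L:compare},
$\Phi(\cF^\sigma)=0$ for $\sigma\in\Sigma_1$. For $\sigma\in\Sigma_0$ the patch
is light, so $0<\Phi(\cF^\sigma)<\infty$. Therefore
\[
(\sigma,\sigma')\mapsto\rho(\cF^\sigma,\cF^{\sigma'})
\]
equals $0$ on the dense set $\Sigma_1\times\Sigma_0$ and $\infty$ on the dense
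set $\Sigma_0\times\Sigma_1$. It has no point of continuity. By
Lemmas~\ref{L:limit} and \ref{L:surgery}(iv), however, it is a pointwise limit
of continuous maps on $\Sigma^2$. This contradicts Baire's theorem.
\end{proof}

\begin{lemma}\label{L:swap}
Assume IUP. If $\cE=(E,B)$ and $\cE'=(E',B)$ share their tails and
$I_\theta<I'_\theta$ on $B$, then $\Phi(\cE')\le\Phi(\cE)$.
\end{lemma}

\begin{proof}
Let $M$ be the dimension of $B$, and put $\cG=\cE\times\cF$ and
$\cG'=\cE'\times\cF$. By Lemma~\ref{L:crude} there is a $c>0$ such that
\begin{equation}\label{Eq:crudeR}
R^{M+1}(0,w)\preceq E'(\theta,v)\qquad
\text{for }\theta\in B,\ v\text{ small and }|w|\le2c|v|.
\end{equation}
Take $\kappa$ from Lemma~\ref{L:catalysis}. Fix $\delta>0$, and then an integer
$m$ with $C_0m^{-1/4}\le\kappa\delta$.

For $n>m$, consider the patch $(\cG')^n$. Write its base points as
$((\theta_i,\phi_i))_{i\le n}$ and its displacements as $((v_i,u_i))_{i\le n}$.
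Given a displacement, divide the indices into three sets.
\begin{enumerate}
\item $\Lambda$ consists of the indices with $|u_i|<\delta|v_i|$.
\item $J$ consists of the $\min(m,n-|\Lambda|)$ indices outside $\Lambda$ with
the largest $|u_i|$, ties being broken by index.
\item $N$ consists of the remaining indices.
\end{enumerate}
This partitions the displacements into finitely many measurable sets
$\Omega_{\Lambda,J}$. Fix one of them, and consider sufficiently small
displacements in it.

For $i\in\Lambda$, the vector $w_i=c(v_i,u_i/\delta)$ has length at most
$2c|v_i|$. By \eqref{Eq:crudeR}, the $i$th factor
$E'(\theta_i,v_i)\otimes F(\phi_i,u_i)$ dominates $R^{M+1}(0,w_i)$.

For $i\in N$ with $v_i\ne0$, we have $|J|=m$ and
$|u_j|\ge|u_i|\ge\delta|v_i|$ for all $j\in J$. Apply Lemma~\ref{L:noise} to
$C=\bigotimes_{j\in J}F(\phi_j,u_j)$. The resulting Lipschitz constant is at
most
\[
\frac{C_0m^{1/4}}{\sqrt m\,\delta|v_i|}\le\frac{\kappa}{|v_i|}.
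\]
Lemma~\ref{L:catalysis} gives
$E(\theta_i,v_i)\otimes C\preceq E'(\theta_i,v_i)\otimes C$, and this also holds
trivially when $v_i=0$. As $C$ appears on both sides, it can be used for every
$i\in N$ in turn.

We can therefore apply Lemma~\ref{L:compare} on $\Omega_{\Lambda,J}$. The
comparison patch has factors $\cR^{M+1}$ at the indices in $\Lambda$, $\cG'$ at
those in $J$, and $\cG$ at those in $N$. At indices in $\Lambda$, the base point
becomes $0$ and the displacement becomes $w_i$. Elsewhere both are unchanged.
This linear map of displacements has determinant $(c^{M+1}/\delta)^{|\Lambda|}$.

Sum over $(\Lambda,J)$, divide by $m_k(\cR^{n(M+1)})$, and let $k\to\infty$ with
$n$ fixed. By multiplicativity of $\Phi$,
\begin{align*}
\Phi(\cG')^n
&\le\sum_{\Lambda,J}(\delta c^{-M-1})^{|\Lambda|}\,
 \Phi(\cG')^{|J|}\,\Phi(\cG)^{n-|\Lambda|-|J|}\\
&\le\sum_{j=0}^m\binom nj\Phi(\cG')^j
 \left(\delta c^{-M-1}+\Phi(\cG)\right)^{n-j}.
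\end{align*}
Since $m$ does not depend on $n$, taking $n$th roots and letting $n\to\infty$
gives
\[
\Phi(\cG')\le\delta c^{-M-1}+\Phi(\cG).
\]
Since $c$ does not depend on $\delta$, it follows that
$\Phi(\cE')\Phi(\cF)\le\Phi(\cE)\Phi(\cF)$. By Lemmas~\ref{L:limit} and
\ref{L:positive}, we may cancel $\Phi(\cF)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:main}]
Assume (a). For a model $E$ of dimension $M$ and $\theta_0\in U$, put
\[
W_E(\theta_0)=\lim_{r\to0}\Phi(E,B(\theta_0,r)).
\]
The limit exists and is an infimum, by monotonicity in the ball. By
Lemma~\ref{L:localise} with $c_k=m_k(\cR^M)$, statement (c) will follow from
\begin{equation}\label{Eq:goal}
W_E(\theta_0)=w,\qquad\text{where }w=(\det I_{\theta_0})^{-1/2}.
\end{equation}
For $\epsilon\in(0,1)$ let
$G_\pm=R^M\circ((1\pm\epsilon)I_{\theta_0})^{1/2}$. These models have bounded
scores and the constant Fisher matrices $(1\pm\epsilon)I_{\theta_0}$. For every
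sufficiently small ball $B$ about $\theta_0$, the pairs $(E,B)$ and $(G_\pm,B)$
are patches, and
\[
(1-\epsilon)I_{\theta_0}<I_\theta<(1+\epsilon)I_{\theta_0}\quad(\theta\in B).
\]
By \eqref{Eq:homog}, $\Phi(G_\pm,B)=(1\pm\epsilon)^{-M/2}w$.

Suppose first that $(E,B)$ is light for some ball $B$ about $\theta_0$. For all
small $B$, Lemma~\ref{L:swap} gives
\[
(1+\epsilon)^{-M/2}w\le\Phi(E,B)\le(1-\epsilon)^{-M/2}w.
\]
This proves \eqref{Eq:goal} in the light case.

Next we prove the upper bound for a general $E$. Fix $B$, and let $b(x)$ be as
in \eqref{Eq:Dini}. Form $E_K$ by merging all observations with $b(x)\ge K$ into
one point, which is omitted if it has probability zero. The score of $E_K$ is
bounded for $\theta\in B$. By the Cauchy--Schwarz inequality, the merged point
contributes at most $\int_{\{b\ge K\}}|s_\theta|^2p_\theta\dd\mu$ to the norm of
the Fisher matrix. By \eqref{Eq:Dini}, the Fisher matrices $I^K_\theta$ of $E_K$
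therefore converge to $I_\theta$ uniformly on $B$. In particular, for large $K$,
$E_K$ is a model on the interior of $B$. As
$E_K(\theta,v)\preceq E(\theta,v)$, Lemma~\ref{L:compare} and the light case give
\[
W_E(\theta_0)\le W_{E_K}(\theta_0)=(\det I^K_{\theta_0})^{-1/2}\to w.
\]

For the lower bound, take any sufficiently small $B$ and apply
Lemma~\ref{L:surgery} to $(E,B)$ and $(G_+,B)$. Choose the accuracy in that
lemma so that
\[
I_\theta<I^\sigma_\theta<(1+2\epsilon)I_{\theta_0}
\qquad(\sigma\in\Sigma,\ \theta\in B).
\]
For $\sigma\in\Sigma_0$, the light case gives
\[
\Phi(\cE^\sigma)\ge W_{E^\sigma}(\theta_0)\ge(1+2\epsilon)^{-M/2}w.
\]
For $\sigma\in\Sigma_1$, Lemma~\ref{L:swap} gives
$\Phi(\cE^\sigma)\le\Phi(E,B)$. The map $\sigma\mapsto\Phi(\cE^\sigma)$ is a
pointwise limit of continuous maps, so it has a point of continuity
$\sigma_*$. Since $\Sigma_0$ and $\Sigma_1$ are both dense,
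\[
(1+2\epsilon)^{-M/2}w\le\Phi(\cE^{\sigma_*})\le\Phi(E,B).
\]
Shrinking $B$ and then letting $\epsilon\to0$ proves \eqref{Eq:goal}. Thus (a)
implies (c).

Statement (c) implies (b), because $\RA(x)\subseteq\AO(x)$. It also implies (a):
in a product problem the posterior density and the Fisher determinant both
factorise, so the WF estimate is the Cartesian product of the two WF estimates.

Finally, assume (b). Let $\cE=(E,B)$ be a patch of dimension $M$, and put
$w_B=\max_B(\det I_\theta)^{-1/2}$. Form $\cU_a$ from $\cE$ and $\cR^M$. Its WF
estimate lies wholly in the first part if $aw_B>1$, and wholly in the second if
$aw_B<1$. By (b) and \eqref{Eq:compete}, these cases give
$\liminf a\rho_k\ge1$ and $\limsup a\rho_k\le1$, respectively. Hence
$m_k(\cE)/m_k(\cR^M)\to w_B$, and Lemma~\ref{L:localise} gives (c).
\end{proof}

\subsection{Feasibility and necessity}

We show that the assumptions can be met, and that none of IUP, LMI and
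problem-continuity can simply be omitted from the characterisation. The
following lemma computes the estimators in our examples.

\begin{lemma}\label{L:gauge}
Let $L$ be problem-continuous. Suppose that, in a model $E$,
\[
L(E(\theta,v))=\psi\big(N_\theta(v)+o(|v|)\big)
\]
uniformly for $\theta$ in compact sets. Here $\psi$ is continuous and strictly
increasing on $[0,\infty)$ with $\psi(0)=0$, and $N_\theta(v)$ is jointly
continuous, positively homogeneous of degree one in $v$, and positive for
$v\ne0$. Then, for every $A$ and every regular problem with model $E$,
\[
\AO(x)=\argmax_{\theta\in\Theta}f(\theta|x)\vol\{v:N_\theta(v)\le1\}.
\]
\end{lemma}

\begin{proof}
Fix $\theta_0$ and $\epsilon\in(0,1)$. For $\theta$ near $\theta_0$ and $v$
small, the loss lies between $\psi((1-\epsilon)N_{\theta_0}(v))$ and
$\psi((1+\epsilon)N_{\theta_0}(v))$. By homogeneity, for $\lambda>0$,
\[
\int_{\R^M}A\big(k\psi(\lambda N_{\theta_0}(v))\big)\dd v
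=\lambda^{-M}c_k\vol\{N_{\theta_0}\le1\},
\]
where $c_k=M\int_0^\infty A(k\psi(t))t^{M-1}\dd t$ is finite and positive for
large $k$. The supports of these integrands shrink to $0$ as $k\to\infty$.
Together with \eqref{Eq:local}, this verifies the hypothesis of
Lemma~\ref{L:localise} with $W(\theta)=\vol\{N_\theta\le1\}$.
\end{proof}

\subsubsection{Feasibility}\label{S:feasibility}

Let $H$ denote Hellinger distance. Suppose that $L$ is problem-continuous and
that, with one $\psi$ as in Lemma~\ref{L:gauge} for all models of a given
dimension,
\[
L(E(\theta,v))=\psi\left(\sqrt{v^TI_\theta v}+o(|v|)\right)
\]
uniformly on compact sets. The distance $H$ satisfies the data-processing
inequality. So, by \eqref{Eq:L2}, $E(\theta,v)\preceq E'(\theta',v')$ implies
\[
v^TI_\theta v\le(1+o(1))\,v'^TI'_{\theta'}v'.
\]
It follows that LMI holds, with any $\lambda\in(0,1)$. Lemma~\ref{L:gauge} gives
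statement (c), and hence IUP, for every $A$.

This class contains the losses satisfying \eqref{Eq:quadratic}. It also contains
$H$ itself, which is not smooth, and $H^4$, which is not sensitive.

\subsubsection{Necessity of IUP}

Total variation distance is problem-continuous and satisfies the
data-processing inequality. Consider one Bernoulli$(\theta)$ trial, with a
uniform prior on $\Theta=[1/4,7/8]$, and observe a success. WF maximises
$\theta\sqrt{\theta(1-\theta)}$, so it returns $3/4$. The loss is
$|\theta'-\theta|$, so by Lemma~\ref{L:gauge} the risk-averse estimator
maximises the posterior density and returns $7/8$.

For a continuous observation with the same outcome, use the density equal to
$\theta$ on $(0,1)$ and to $1-\theta$ on $(1,2)$.

\subsubsection{Necessity of LMI}

Put $\omega(Q)=\int e^{-|x|^2}\dd Q(x)$, and in parameter dimension $M$ let
\[
L(P,Q)=\omega(Q)^{-2/M}H^2(P,Q).
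\]
This loss is problem-continuous. By Lemma~\ref{L:gauge},
\[
\AO(x)=\argmax_{\theta\in\Theta}
\frac{f(\theta|x)\,\omega(P_\theta)}{\sqrt{\det I_\theta}}.
\]
The criterion factorises over products, so IUP holds. In the Bernoulli problem
above, $\omega(P_\theta)$ has a nonzero derivative, so $3/4$ is not a maximiser.

This loss also violates IRO. We do not know whether LMI can be replaced by IRO
and ISI in Theorem~\ref{T:main}.

\subsubsection{Necessity of problem-continuity}

The loss equal to $1$ whenever $P\ne Q$ satisfies the data-processing
inequality. For large $k$, its expected gain $V_k$ vanishes identically. Hence
$\RA(x)=\AO(x)=\Theta$ in every regular problem. Thus IUP holds, but (b) and (c)
fail.

\subsubsection{Necessity of infinite observation spaces}

Our proof applies IUP to the model $F$ even when the problem of interest has
finitely many outcomes. Some use of infinite observation spaces is unavoidable.

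Let $\chi(0)=0$, let $\chi(t)=e^{-1/t}$ for $0<t\le1/2$, and let
$\chi(t)=e^{-1/t^2}$ for $-1/2\le t<0$. Extend $\chi$ along its tangent lines at
$\pm1/2$. It is convex, so
\[
L(P,Q)=\int\chi(p/q-1)\,q\dd\mu
\]
satisfies the data-processing inequality. The integrand is Lipschitz in $(p,q)$,
so $L$ is problem-continuous.

Consider a model with finitely many outcomes, each of positive probability. Put
\[
t_*=\max_x\left(\frac{p_{\theta+v}(x)}{p_\theta(x)}-1\right),\qquad
N_\theta(v)=\max_x\,v\cdot s_\theta(x).
\]
Then $t_*=N_\theta(v)+o(|v|)$, and $N_\theta(v)>0$ for $v\ne0$ because
$v\cdot s_\theta$ has mean zero and positive variance. For small $v\ne0$, the
loss lies between $e^{-1/t_*}\min_xP_\theta(\{x\})$ and $e^{-1/t_*}$. So
Lemma~\ref{L:gauge} applies with $\psi(t)=e^{-1/t}$.

The functions $N_\theta$ add over products, and
\[
M!\,\vol\{N_\theta\le1\}=\int_{\R^M}e^{-N_\theta(v)}\dd v.
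\]
The volumes therefore multiply, up to a constant depending only on the
dimensions. Hence IUP holds for every two problems with finitely many outcomes.
In the Bernoulli problem, however, $\{N_\theta\le1\}=[-(1-\theta),\theta]$ has
length $1$ for every $\theta$. The risk-averse estimate is again $7/8$, whereas
the Wallace-Freeman estimate is $3/4$.

\begin{thebibliography}{99}

\bibitem{AJLS}
N.~Ay, J.~Jost, H.~V.~L\^e and L.~Schwachh\"ofer,
Information geometry and sufficient statistics,
\emph{Probab. Theory Related Fields} 162 (2015) 327--364.

\bibitem{BBM}
M.~Bauer, M.~Bruveris and P.~W.~Michor,
Uniqueness of the Fisher--Rao metric on the space of smooth densities,
\emph{Bull. London Math. Soc.} 48 (2016) 499--506.

\bibitem{Blackwell}
D.~Blackwell, Equivalent comparisons of experiments,
\emph{Ann. Math. Statist.} 24 (1953) 265--272.

\bibitem{Brand}
M.~Brand, Risk-averse estimation, an axiomatic approach to inference, and
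Wallace-Freeman without MML, arXiv:1806.10736 (2018).

\bibitem{Chentsov}
N.~N.~Chentsov, \emph{Statistical Decision Rules and Optimal Inference},
American Mathematical Society, 1982.

\bibitem{CHKP}
C.~Clason, T.~Helin, R.~Kretschmann and P.~Piiroinen,
Generalized modes in Bayesian inverse problems, arXiv:1806.00519 (2018).

\bibitem{Dowty}
J.~G.~Dowty, Chentsov's theorem for exponential families,
arXiv:1701.08895 (2017).

\bibitem{DM}
P.~Druilhet and J.-M.~Marin, Invariant HPD credible sets and MAP estimators,
\emph{Bayesian Anal.} 2 (2007) 681--691.

\bibitem{Jermyn}
I.~H.~Jermyn, Invariant Bayesian estimation on manifolds,
\emph{Ann. Statist.} 33 (2005) 583--605.

\bibitem{Kechris}
A.~S.~Kechris, \emph{Classical Descriptive Set Theory}, Springer, 1995.

\bibitem{KLS}
I.~Klebanov, H.~Lambley and T.~J.~Sullivan,
Classification of small-ball modes and maximum a posteriori estimators in metric
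spaces, arXiv:2306.16278 (2023).

\bibitem{MPST}
X.~Mu, L.~Pomatto, P.~Strack and O.~Tamuz,
Background risk and small-stakes risk aversion, arXiv:2010.08033 (2020).

\bibitem{PST}
L.~Pomatto, P.~Strack and O.~Tamuz,
Stochastic dominance under independent noise,
\emph{J. Political Economy} 128 (2020) 1877--1900.

\bibitem{vdV}
A.~W.~van der Vaart, \emph{Asymptotic Statistics},
Cambridge University Press, 1998.

\bibitem{WF}
C.~S.~Wallace and P.~R.~Freeman, Estimation and inference by compact coding,
\emph{J. Roy. Statist. Soc. Ser. B} 49 (1987) 240--252.

\end{thebibliography}

\end{document}
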